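# Proximal gradient method with extrapolation weights above one for huberized support vector machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The huberized support vector machine (HSVM) smooths the hinge loss over an interval of width $\delta$. It is commonly solved by the proximal gradient (PG) method with step size of order $\delta$ and extrapolation weights $\omega\le1$. We ask what happens when $\omega>1$. With $\omega\le 1$, the method needs $\Omega(\delta^{-1/2})$ iterations on every dataset, unless it starts at the hinge-loss solution. We show that a constant weight slightly above one, with a primal-dual re-update rule, reaches accuracy $\varepsilon$ in $O(\log^2\frac1{\delta\varepsilon})$ iterations. The bound is global and its constants depend on the data. It holds with high probability for every binary or multi-class dataset, after a random perturbation of size $\varepsilon^2$. As a consequence, smoothing and a short-step momentum method solve the elastic net hinge-loss SVM in $O(\log^2\frac1\varepsilon)$ iterations. The dependence of our bound on $\omega-1$ is optimal up to logarithms.

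**Keywords:** Support vector machine · Proximal gradient method · Extrapolation · Huberized hinge loss · Smoothing · Restart

## 1 Introduction

A linear support vector machine (SVM) is trained by minimizing a regularized hinge loss. Given samples $x_i\in\mathbb R^p$ with labels $y_i\in\{+1,-1\}$, the binary-class huberized SVM (B-HSVM) of [20], in the form used in [23], is

$$\min_{b,w}\ \frac1n\sum_{i=1}^n\phi_H\big(y_i(b+x_i^\top w)\big)+\lambda_1\|w\|_1+\frac{\lambda_2}2\|w\|^2+\frac{\lambda_3}2b^2, \tag{1}$$

where $\phi_H(t)=\max_{0\le\alpha\le1}\{\alpha(1-t)-\delta\alpha^2/2\}$. The hinge loss is the case $\delta=0$.

Xu, Akrotirianakis and Chakraborty [23] solve (1) and its multi-class version (M-HSVM) by the PG method. They extrapolate with weights $\omega_k\le1$, and they redo a step without extrapolation whenever the objective increases. They also report that the running time depends little on $\delta$ for $\delta\in[0.01,1]$.

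The re-update keeps the objective monotone whatever the weights are. In this paper we therefore drop the restriction $\omega_k\le 1$ and ask whether larger weights can make the method provably insensitive to $\delta$.

A scalar calculation suggests that they might. Along a direction in which the loss is affine, the error obeys

$$t_{j+1}=(1-\sigma)\big(t_j+\omega(t_j-t_{j-1})\big),\qquad t_{-1}=t_0=1, \tag{2}$$

with $\sigma$ of order $\delta$. For $\sigma=10^{-8}$, halving the error takes at least $10^4$ steps if $\omega\le1$, and fewer than $260$ if $\omega=1.05$. Directions with curvature of order $1/\delta$ remain stable when $\omega-1$ is small. The difficulty is that the two sets of directions change along the trajectory, and a fast iterate can jump over the regions where the loss is curved.

### 1.1 Related work

Accelerated PG solves (1) in $O(\delta^{-1/2}\log\frac1\varepsilon)$ iterations [14]. For the hinge loss with a ridge term, smoothing [13] and homotopy smoothing [24] need $\tilde O(\varepsilon^{-1/2})$ iterations. Adaptive restart [15], its greedy variant [12] and the linear convergence theory of [21] work with weights at most one. Tao, Boley and Zhang [17] describe the successive linear regimes of PG on the Lasso.

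Long moves along a ravine go back to Gelfand and Tsetlin [7] and to pattern search [10]. Logarithmic dependence on a gap in the spectrum has been obtained with long steps tuned to that gap [11, 16]; see also [8]. Those results assume a fixed splitting into stiff and flat subspaces, which (1) does not have.

Other kinds of algorithms converge linearly on such problems, also with data-dependent constants. Dual and primal-dual methods [6, 19] keep one variable per sample, and the bundle-level method of [26] stores and combines many cuts. The black-box method of Davis and Jiang [5] has small memory and a polylogarithmic rate, but the rate is local and requires nondegeneracy.

Our proof borrows four ideas:

- The monotonicity of $F-\|\nabla F\|^2/(2\mu)$ along gradient flows is the classical computation of Bakry and Émery [1]. Lemma 1 is a quantitative, discrete and proximal version.
- Counting optimal values of faces is how finite termination is proved for active-set methods such as Wolfe's [22].
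- The averaged acceptance threshold comes from the nonmonotone line search of Zhang and Hager [25].
- Breaking ties by perturbation is standard in linear programming [4].

### 1.2 Contributions

We show that $\omega=1$ is a threshold. Weights at most one need $\Omega(\delta^{-1/2})$ iterations on each nontrivial instance, so the insensitivity observed in [23] cannot persist as $\delta\to0$. Weights in $\{0,1+\gamma\}$, with $\gamma>0$ small, need only $O(\gamma^{-1}\log^2\frac1{\delta\varepsilon})$ iterations.

The rule that chooses between the two weights matters. We prove that testing the objective alone can still cost $\Omega(\delta^{-1/2})$ iterations, and we add a test on the dual objective.

To our knowledge, this is the first global polylogarithmic bound for these problems by a method that uses only function values, gradients, proximal steps and a constant number of stored vectors.

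### 1.3 Structure of the paper

Section 2 gives the algorithm and the convergence results, and Section 3 concludes. The proofs are in the appendices.

## 2 Algorithms and convergence analysis

### 2.1 Overview of the PG method

Let $E$ be a Euclidean space and $A:E\to\mathbb R^m$ a linear map with $\|A\|^2\le\frac12$. Let $h\in\mathbb R^m$, let $B\subset\mathbb R^m$ and $Z\subset E$ be nonempty polytopes, and let $\mu>0$. These objects are fixed, while $L$ is a large parameter. We minimize $F=f+g$, where

$$f(u)=\max_{\beta\in B}\Big\{\langle\beta,Au-h\rangle-\frac{\|\beta\|^2}{2L}\Big\},\qquad g(u)=\max_{z\in Z}\langle z,u\rangle+\frac\mu2\|u\|^2. \tag{3}$$

Denote the minimizer by $u^*$ and the minimum by $F^*$. With $\Pi$ the Euclidean projection, put

$$\beta(u)=\Pi_B\big(L(Au-h)\big),\qquad z(u)=\Pi_Z\big(Lu-A^\top\beta(u)\big),\qquad a(u)=A^\top\beta(u)+z(u).$$

Then $\nabla f(u)=A^\top\beta(u)$, and the PG step of size $1/L$ is

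$$Tu=\frac{Lu-a(u)}{L+\mu}=(1-\sigma)u-\frac\sigma\mu a(u),\qquad \sigma=\frac{\mu}{L+\mu}. \tag{4}$$

The map $T$ is $(1-\sigma)$-Lipschitz, and $F(Tu)\le F(u)$ (see [2]). The vector $Tu$ is normal to $Z$ at $z(u)$.

### 2.2 Binary-class and multi-class HSVM

Let $\lambda_1\ge0$ and $\lambda_2,\lambda_3>0$. After rescaling the intercept, we may assume $\lambda_2=\lambda_3=\mu$. For (1), let $u=(b;w)$, let $Vu$ be the vector of the arguments of $\phi_H$, and put $\ell=2\|V\|_F^2/n$. Then (1) is (3) with

$$L=\frac\ell\delta,\quad A=-\frac{V}{\sqrt{n\ell}},\quad h=-\frac{(1,\dots,1)^\top}{\sqrt{n\ell}},\quad B=\big[0,\sqrt{\ell/n}\,\big]^m,\quad Z=\{0\}\times[-\lambda_1,\lambda_1]^p.$$

Only $L$ depends on $\delta$. It is twice the Lipschitz constant $L_f$ of [23].

M-HSVM has the loss $\frac1n\sum_i\sum_{j\ne y_i}\phi_H(b_j+x_i^\top w_j)$, the same penalties, and the constraints $\sum_jw_j=0$ and $\sum_j b_j=0$. It has the same form, with $E$ the constraint subspace and $Z$ the orthogonal projection of the corresponding box onto $E$.

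### 2.3 PG method with a weight above one

The dual objective of (3) is the strictly concave quadratic

$$D(\theta)=-\langle\beta,h\rangle-\frac{\|\beta\|^2}{2L}-\frac{\|A^\top\beta+z\|^2}{2\mu},\qquad\theta=(\beta,z).$$

By weak duality, $D\le F^*$ on $Y=B\times Z$. Write $\theta(u)=(\beta(u),z(u))$ and

$$d(u)=D(\theta(u))=f(u)-\langle\nabla f(u),u\rangle-\frac{\|Lu-(L+\mu)Tu\|^2}{2\mu}.$$

Thus $d(u)$ is available from a PG step at $u$, without forming $\beta(u)$.

> **Algorithm 1**
>
> 1. **Input:** $u^0$ and $\omega=1+\gamma$. Set $u^{-1}=u^0$ and $c_0=d(u^0)$.
> 2. **For** $k=1,2,\dots$
>    - Let $\hat u^{k-1}=u^{k-1}+\omega(u^{k-1}-u^{k-2})$.
>    - **Re-update:** if $F(T\hat u^{k-1})>F(u^{k-1})$ or $d(\hat u^{k-1})<c_{k-1}$, reset $\hat u^{k-1}=u^{k-1}$.
>    - Let $u^k=T\hat u^{k-1}$ and $c_k=(1-\gamma)c_{k-1}+\gamma\, d(u^k)$.

This is the scheme of [23] with constant step size and weights in $\{0,1+\gamma\}$. Each iteration uses two gradients and two proximal steps.

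### 2.4 Convergence results

We begin with a lower bound that holds for every rule of choosing the weights.

**Theorem 1.** *Let $u^{-1}=u^0\neq u^*$. Let $u^k$ be the PG step of size $1/L_k$ from $u^{k-1}+\omega_{k-1}(u^{k-1}-u^{k-2})$, where $L_k\ge L_{\min}$ and $0\le\omega_{k-1}\le1+\gamma$ with $\gamma\ge0$. Put*

$$R=\|u^0-u^*\|,\qquad M=\mu(\|u^0\|+R)+\max_{(\beta,z)\in Y}\|A^\top\beta+z\|,\qquad S=\sqrt{\frac{RL_{\min}}{2M}}.$$

*If $\|u^k-u^*\|\le R/2$, then $k\ge S$ when $\gamma=0$, and $k\ge\gamma^{-1}\log(1+\gamma S)$ when $\gamma>0$.*

As $\delta\to0$, the minimizer $u^*$ tends to the hinge-loss solution. If $u^0$ differs from that solution and $L_{\min}$ is of order $1/\delta$, then $S$ is of order $\delta^{-1/2}$. This covers backtracking that only increases $L_k$ from the initial value $2L_f/n$ of [23].

A larger weight does not by itself remove this cost.

**Proposition 1.** *There is a B-HSVM dataset with the following property. For every fixed $\omega>1$ and all small $\delta$, Algorithm 1 without the test on $d$ needs $\Omega(\delta^{-1/2})$ iterations to halve the distance to $u^*$ from some starting point of norm $O(\sqrt\delta)$.*

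To analyze the full algorithm, consider a nonempty face $\Phi=\Phi_1\times\Phi_2$ of $Y$. Its *cell* and its *level* are

$$R_\Phi=\{u:\theta(u)\in\operatorname{ri}\Phi\},\qquad D_\Phi=\max_{\operatorname{aff}\Phi}D.$$

The cells partition $E$. For B-HSVM, a cell records which piece of $\phi_H$ each sample uses and which coefficients are thresholded.

Let $P$ and $Q$ be the orthogonal projectors onto the direction spaces of $\Phi_1$ and $\Phi_2$. Let $\nu$ be the minimum of $1$ and all nonzero eigenvalues of the operators $A^\top PA+Q$, over all faces. This number does not depend on $\delta$.

The next lemma says that a plain PG step never decreases $d$, and that it gains little only near a level.

**Lemma 1.** *Let $\sigma\le\frac1{12}$, $u\in E$, $u_t=u+t(Tu-u)$ and $\Gamma=d(Tu)-d(u)$. Then $\Gamma\ge0$, and for $s,t\in[0,1]$,*

$$\|\theta(u_s)-\theta(u_t)\|^2\le4\mu\Gamma,\qquad|d(u_t)-d(u)|\le16\,\Gamma.$$

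*Moreover, each of the intervals $(0,\frac12)$ and $(\frac12,1)$ contains a $t$ such that the face $\Phi$ with $u_t\in R_\Phi$ satisfies $0\le D_\Phi-d(u_t)\le88\,\Gamma/\nu$.*

Our main result says that the algorithm spends polylogarithmically many iterations per cell visited.

**Theorem 2.** *Run Algorithm 1 with $0<\gamma\le\nu/8$ and $L\ge8\mu/\gamma$, and suppose $F(u^K)-F^*>\varepsilon>0$. Let $\mathcal V$ be the set of faces whose cells meet a segment $[\hat u^{k-1},u^k]$ with $k\le K$. Let*

$$\Delta=\min\{|D_\Phi-D_\Psi|:\ \Phi\in\mathcal V,\ \Psi\ne\Phi\text{ a nonempty face of }Y\}.$$

*If $\Delta>0$, then*

$$K\le\frac{C\,|\mathcal V|}{\gamma}\Big(\frac1\nu+\log\Lambda\Big)\log\Lambda,\qquad\Lambda=\max\Big\{\Lambda_0,\,L,\,\frac1\varepsilon,\,\frac1\Delta\Big\}.$$

*Here $C$ is an absolute constant. The constant $\Lambda_0$ depends only on $A,h,B,Z,\mu,u^0$, and it stays bounded under bounded translations of $h$, $Z$ and $u^0$.*

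Levels can be tied. Since $\Delta$ enters only through its logarithm, a very small perturbation is enough to deal with ties. By the *perturbed problem* we mean (3) with $h+\xi$ and $Z+\zeta$ in place of $h$ and $Z$, where $(\xi,\zeta)$ is uniform in the ball of radius $\varepsilon^2$. For an SVM, this moves each hinge slightly and adds a small linear term.

**Corollary 1.** *Fix any B-HSVM or M-HSVM dataset, $\lambda_1\ge0$, $\lambda_2,\lambda_3>0$ and $u^0$. There is a constant $C'$ such that the following holds for all small $\delta,\varepsilon>0$ and all $\gamma\in[\sqrt\delta,\nu/8]$. With probability at least $1-\varepsilon$, Algorithm 1 applied to the perturbed problem finds an $\varepsilon$-optimal point of the original problem within*

$$C'\gamma^{-1}\log^2\frac1{\delta\varepsilon}$$

*iterations. In particular, with $\gamma$ fixed and $\delta=\varepsilon$, it solves the hinge-loss problem to accuracy $O(\varepsilon)$ in $O(\log^2\frac1\varepsilon)$ iterations.*

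**Remark 1.** By Theorem 1, the factor $\gamma^{-1}$ is necessary throughout this range of $\gamma$. Knowledge of $\nu$ is not needed: the choice $\gamma=1/\log(1/\delta)$ is admissible for all small $\delta$ and costs one more logarithm.

**Remark 2.** The constants can be large. In the proof of the corollary we bound $|\mathcal V|$ by the number of faces, which is at most $3^{n+p}$ for B-HSVM, and $\nu$ is a Hoffman-type constant. The result describes the dependence on $\delta$ and $\varepsilon$ for each dataset, in exact arithmetic. It is not a dimension-free bound.

## 3 Conclusions

The restriction $\omega\le1$ is what forces short-step PG to spend $\delta^{-1/2}$ iterations on huberized SVMs. A weight slightly above one, with a primal-dual re-update, makes the cost polylogarithmic. The same holds for every smoothed polyhedral problem of the form (3). We have not tested the method numerically. We also leave open whether the number of visited cells has a polynomial bound.

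## Appendix A. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Put $v^j=u^j-u^{j-1}$ and $\sigma_j=\mu/(L_j+\mu)$. As in (4),

$$v^j=(1-\sigma_j)\omega_{j-1}v^{j-1}-\frac{\mu u^{j-1}+a^j}{L_j+\mu}\qquad\text{for some }a^j\in A^\top B+Z.$$

It suffices to bound the first $k$ with $\|u^k-u^0\|\ge R/2$. For $j\le k$ we have $\|v^j\|\le(1+\gamma)\|v^{j-1}\|+M/L_{\min}$. Hence $R/2\le k^2e^{\gamma k}M/L_{\min}$, that is, $ke^{\gamma k/2}\ge S$. The inequality $te^{t/2}\le e^t-1$ for $t\ge0$ completes the proof. ∎

**Proof of Proposition 1.** Take one sample $x_1=0\in\mathbb R^2$ with $y_1=1$, and let $\lambda_1=1$ and $\mu=2$. Then

$$F=\phi_H(b)+b^2+\|w\|_1+\|w\|^2,\qquad L=2/\delta,\qquad u^*=(\tfrac12;0).$$

Constants in this proof depend on $\omega$. Let $e_j=(\omega^j-1)/\gamma$ and $S_j=e_1+\dots+e_j$. Let $m$ be the largest index with $S_m\le\sqrt L$, so that $e_m\asymp S_m\asymp\sqrt L$.

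Write $W=Lw$. Start from rest with $0\le b\le\frac1{20}$ and with $W_0$ within $e_m/20$, in each coordinate, of

$$W^\circ=(S_m-e_m/10,\ e_m/10).$$

Consider $m+1$ steps without re-update. The correction $W_i-\hat W_{i-1}$ made at step $i$ contributes to $W_j$ with weight $e_{j-i+1}$. By induction, its entries are at most $2$ in absolute value and all points are $O(\sqrt L)$.

The correction equals $-(1,1)+O(L^{-1/2})$ while both coordinates of $\hat W_{i-1}$ exceed $1$. Since $S_{j+1}\ge\omega S_j$, this covers all but the last $O(1)$ steps. Therefore, uniformly for $j\le m+1$,

$$W_j=W_0-S_j(1,1)+O(1),\qquad W_j-W_{j-1}=-e_j\big((1,1)+o(1)\big).$$

Similarly, $L(b_j-b_{j-1})\in[0.89e_j,e_j]$.

At step $j$, the terms in $b$ change $LF$ by an amount in $[-e_j,-\frac34e_j]$. The term $\|w\|^2$ changes it by $o(e_j)$. The change in $\|W\|_1$ is

- at most $o(e_j)$ for $j<m$, since the first coordinate stays positive;
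- at most $(0.3+o(1))e_m$ for $j=m$;
- equal to $(2+o(1))e_{m+1}$ for $j=m+1$, since both coordinates are then negative.

So the first $m$ steps are accepted, and the method restarts from rest at $W_m$. Swapping the coordinates and changing both signs is a symmetry of the problem. After applying it, the distance to $W^\circ$ has grown by $O(1)$, while $b$ has grown by at most $L^{-1/2}$.

Starting from $b=0$ and $W_0=W^\circ$, this pattern therefore repeats $\Omega(\sqrt L)$ times with $b\le\frac1{20}$. ∎

## Appendix B. Proof of Lemma 1

We first describe one cell. The set $\Pi_B^{-1}(\operatorname{ri}\Phi_1)$ is the sum of $\operatorname{ri}\Phi_1$ and its normal cone, so it is convex. On this set, $\Pi_B$ is the projection onto $\operatorname{aff}\Phi_1$. The same holds for $Z$.

Hence $R_\Phi$ is convex. On it, $\theta$ and $T$ agree with the affine maps obtained by replacing $B$ and $Z$ with $\operatorname{aff}\Phi_1$ and $\operatorname{aff}\Phi_2$.

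Let $r(u)=(L+\mu)(Tu-u)=-a(u)-\mu u$. The affine maps satisfy $P(L(Au-h)-\beta)=0$ and $Q(Lu-a)=0$. It follows that, for $\beta'=P\beta'$ and $z'=Qz'$,

$$\mu\big\langle\nabla D(\theta(u)),(\beta',z')\big\rangle=\big\langle r(u),\,A^\top\beta'+(1-\sigma)z'\big\rangle. \tag{5}$$

**Dual ascent.** Let $q=L(Tu-u)$, and let a subscript $t$ denote evaluation at $u_t$. The cells cut $[0,1]$ into finitely many intervals. In the interior of each,

$$\dot\beta=PAq,\qquad\dot z=Q(q-A^\top\dot\beta).$$

Also $r_t=\rho_tq-(a_t-a_0)$, where $\rho_t=1+(1-t)\mu/L\in[1,\frac{12}{11}]$. By (5),

$$\mu\dot d=\rho_t\Big\{\|\dot\beta\|^2+(1-\sigma)\big(\|\dot z\|^2+\langle\dot z,A^\top\dot\beta\rangle\big)\Big\}-\langle a_t-a_0,\ \dot a-\sigma\dot z\rangle.$$

The expression in braces lies between $\frac12\|\dot a\|^2+\frac{1-3\sigma}2\|\dot\theta\|^2$ and $\frac32\|\dot\theta\|^2$.

Put $I=\int_0^1\|\dot\theta\|^2dt$. Then $\|a_t-a_0\|\le\sqrt{2I}$, and

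$$\int_0^1\langle a_t-a_0,\dot a\rangle\,dt=\tfrac12\|a_1-a_0\|^2\le\tfrac12\int_0^1\|\dot a\|^2dt.$$

Integration gives

$$\mu\Gamma\ge(\tfrac12-3\sigma)I\ge I/4,\qquad \mu\int_0^1|\dot d|\,dt\le4I.$$

These inequalities prove the first three assertions.

**Distance to a level.** Each half of $(0,1)$ contains a $t$, interior to one of the intervals, with $\|\dot\theta\|^2\le2I$. At that point $PAq=\dot\beta$ and $Qq=\dot z+QA^\top\dot\beta$, so

$$\|PAr_t\|^2+\|Qr_t\|^2\le22\,I.$$

Let $\bar r$ be the projection of $r_t$ onto the range of $A^\top PA+Q$. Then $\|\bar r\|^2\le22I/\nu$. For $\theta'=(\beta',z')$ as in (5) and $a'=A^\top\beta'+z'$,

$$\mu\big(D(\theta_t+\theta')-D(\theta_t)\big)=(1-\sigma)\langle\bar r,a'\rangle-\frac{\|a'\|^2}2+\sigma\langle\bar r,A^\top\beta'\rangle-\frac{\mu\|\beta'\|^2}{2L}\le\|\bar r\|^2,$$

because $\sigma^2L/\mu\le1$. Hence $0\le D_\Phi-d(u_t)\le22I/(\mu\nu)\le88\Gamma/\nu$. ∎

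## Appendix C. Proof of Theorem 2

We use the following conventions.

- Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the quantities allowed for $\Lambda_0$. We take $\Lambda_0$ large compared with them.
- The letter $C$ denotes absolute constants.
- We put $\eta=\Lambda^{-9}$ and $\varrho=\Lambda^{-5}$, and write $\mathbb B(u,\varrho)$ for a ball.
- The letter $x$ now denotes a displacement in $E$.

Note that $\Omega(\Lambda^{-1})\le\sigma\le\gamma/8$. Since $F(u^k)$ is nonincreasing, all iterates and extrapolated points are $O(1)$.

### C.1 The dynamics in one cell

Fix a face $\Phi$. The affine version of $T$ is a contraction with values in $\ker Q$. Let $u_\Phi$ be its fixed point. By (5), the affine version of $\theta$ maps $u_\Phi$ to the maximizer $\theta_\Phi=(\beta_\Phi,z_\Phi)$ of $D$ on $\operatorname{aff}\Phi$. Moreover $\mu u_\Phi=-(A^\top\beta_\Phi+z_\Phi)$.

Let $G=(\mathrm{Id}-Q)A^\top PA(\mathrm{Id}-Q)$. An eigenvector of $G$ with nonzero eigenvalue lies in $\ker Q$ and is orthogonal to $\ker(A^\top PA+Q)$. So the nonzero eigenvalues of $G$ lie in $[\nu,\frac12]$.

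Suppose $u=u_\Phi+x\in R_\Phi$ and $Qx=0$. Then $\beta(u)-\beta_\Phi=LPAx$ and $a(u)+\mu u_\Phi=LGx$. Therefore

$$Tu-u_\Phi=(1-\sigma)(\mathrm{Id}-G)x,\qquad D_\Phi-d(u)=\mathcal E(x):=\frac L2\langle x,Gx\rangle+\frac{L^2}{2\mu}\|Gx\|^2. \tag{6}$$

**Lemma 2.** *Let $\frac25\le\kappa\le1-\nu$. Define $\xi_0=\hat\xi_0=1$, $\xi_{j+1}=\kappa\hat\xi_j$ and $\hat\xi_{j+1}=\xi_{j+1}+\omega(\xi_{j+1}-\xi_j)$. Then $\hat\xi_j^2\le(1-\gamma)^j$ for all $j\ge0$.*

*Proof.* For $j=1$ we have $\hat\xi_1=1-(1+\omega)(1-\kappa)\in[-0.3,\,1-2\nu]$, which suffices.

With $\hat\xi_{-1}=1/\kappa$, the recurrence $\hat\xi_{j+1}=\kappa(1+\omega)\hat\xi_j-\kappa\omega\hat\xi_{j-1}$ holds for $j\ge0$. The quadratic form

$$q_j=\hat\xi_j^2-\kappa(1+\omega)\hat\xi_j\hat\xi_{j-1}+\kappa\omega\hat\xi_{j-1}^2$$

satisfies $q_{j+1}=\kappa\omega q_j$ and $q_0=\omega(1-\kappa)/\kappa$. Minimizing over $\hat\xi_{j-1}$ gives

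$$q_j\ge\Big(1-\kappa-\frac{\kappa\gamma^2}{4\omega}\Big)\hat\xi_j^2\ge(1-\kappa)\Big(1-\frac\gamma{32}\Big)\hat\xi_j^2.$$

Since $\kappa\omega\le e^{-7\gamma}$, for $j\ge2$ we obtain $\hat\xi_j^2\le e^{3\gamma-7\gamma(j-1)}\le e^{-2\gamma j}\le(1-\gamma)^j$. ∎

### C.2 Iterations away from the levels

By Lemma 1 and induction,

$$c_{k-1}\le d(\hat u^{k-1})\le d(u^k),\qquad c_{k-1}\le c_k\le d(u^k)\le F^*. \tag{7}$$

Let $\mathcal L=\{D_\Phi:\Phi\in\mathcal V\}$. Applying Lemma 1 at $\hat u^{k-1}$ gives

$$\operatorname{dist}(c_{k-1},\mathcal L)\le\frac{104}\nu\big(d(u^k)-c_{k-1}\big)=\frac{104}{\gamma\nu}(c_k-c_{k-1}). \tag{8}$$

The middle expression is $O(1)$.

Put $\tau=\gamma\Lambda^{-20}/3$. Group the iterations with $\operatorname{dist}(c_{k-1},\mathcal L)>\tau$ by the nearest level and by the side on which $c_{k-1}$ lies. By (8), an iteration below the level either passes it or multiplies the distance by at most $1-\gamma\nu/104$. An iteration above the level multiplies the distance by at least $1+\gamma\nu/104$. As $c_k$ is nondecreasing, the number of these iterations is at most

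$$C|\mathcal V|(\gamma\nu)^{-1}\log\Lambda. \tag{9}$$

Now fix $\Phi\in\mathcal V$. Call a point $u$ *quiet* if $d(u)$ and $d(Tu)$ are both within $\Lambda^{-20}$ of $D_\Phi$.

The iterations $k\le K$ with $|c_{k-1}-D_\Phi|\le\tau$ are consecutive. Remove the last one and call the remaining set $\mathcal S$. For $k\in\mathcal S$ we have $d(u^k)-c_{k-1}\le2\tau/\gamma$, so $\hat u^{k-1}$ is quiet by (7). It remains to prove

$$|\mathcal S|\le C\gamma^{-1}\log^2\Lambda. \tag{10}$$

### C.3 Quiet points

**Lemma 3.** *If $u$ is quiet, then:*

1. *$\theta(u)$ and $\theta(Tu)$ are within $O(\eta)$ of $\theta_\Phi$;*
2. *$\mathbb B\big(\frac12(u+Tu),2\varrho\big)\subset R_\Phi$;*
3. *$QTu=0$.*

*Proof.* Suppose first only that $d(u)$ and $d(Tu)$ are within $\Lambda^{-2}$ of $D_\Phi$. The two faces given by Lemma 1 have levels within $O(\Lambda^{-2})<\Delta$ of $D_\Phi$, so both equal $\Phi$. By convexity, $\frac12(u+Tu)\in R_\Phi$.

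Now let $u$ be quiet. On $\operatorname{aff}\Phi$ we have $D_\Phi-D(\theta)\ge\|\theta-\theta_\Phi\|^2/(4L)$. Together with Lemma 1, this proves the first assertion.

For the second, let $\bar u$ lie in the stated ball. The contraction $u'\mapsto2\bar u-Tu'$ has a fixed point $u'$, and $\|u'-u\|\le4\varrho/\sigma=O(\Lambda^{-4})$. Since $d$ is $O(L)$-Lipschitz, $d(u')$ and $d(Tu')$ are within $\Lambda^{-2}$ of $D_\Phi$. The first paragraph then gives $\bar u=\frac12(u'+Tu')\in R_\Phi$.

For the third, let $\Psi$ be the face with $\theta(u)\in\operatorname{ri}\Psi$. By Lemma 1, $\theta(u)$ is within $O(\eta)$ of $\Phi$. Disjoint faces are a positive distance apart, so $\Phi\cap\Psi\neq\emptyset$.

By Hoffman's bound [9], the distance to the intersection of two intersecting polytopes is at most a constant times the sum of the distances to them. So $\Phi\cap\Psi$ contains a point within $O(\eta)$ of $\theta(u)$, and

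$$D_\Phi\ge D_{\Phi\cap\Psi}\ge D_\Phi-O(\eta).$$

By the definition of $\Delta$, this forces $\Phi\subset\Psi$. As $Tu$ is normal to $Z$ at $z(u)$, we get $QTu=0$. ∎

Let $u$ be any bounded point satisfying the first assertion. By (4), and because $z(u)$ attains the maximum in $g(Tu)$,

$$Tu-u_\Phi=(1-\sigma)(u-u_\Phi)+O(\eta),\qquad F(Tu)=D_\Phi+\frac\mu2\|Tu-u_\Phi\|^2+O(\eta). \tag{11}$$

Put $x^k=u^k-u_\Phi$. For $k\in\mathcal S$ we have $D_\Phi\le F^*+\Lambda^{-20}$ and $F(u^k)>F^*+\varepsilon$. Hence (11) and the monotonicity of $F$ give, for $k\le k'$ in $\mathcal S$,

$$\Lambda^{-1}\le\|x^k\|=O(1),\qquad\|x^{k'}\|^2\le\|x^k\|^2+O(\eta). \tag{12}$$

### C.4 The time between re-updates

Let $v^k=x^k-x^{k-1}$ and $\tilde\omega=(1-\sigma)\omega$. Suppose $k-2,k\in\mathcal S$ and iteration $k$ is not a re-update. By (11) and (12),

$$v^k=\tilde\omega v^{k-1}-\sigma x^{k-1}+O(\eta),\qquad2\langle v^{k-1},x^{k-1}\rangle\le\|v^{k-1}\|^2+O(\eta).$$

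Since $\tilde\omega-\sigma\ge1+\gamma/2$,

$$\|v^k\|^2\ge\tilde\omega(\tilde\omega-\sigma)\|v^{k-1}\|^2+\sigma^2\|x^{k-1}\|^2-O(\eta)\ge(1+\gamma)\|v^{k-1}\|^2+\Lambda^{-5}.$$

The vectors $v^k$ are bounded. So $\mathcal S$ contains at most $C\gamma^{-1}\log\Lambda$ consecutive iterations without a re-update.

### C.5 The number of re-updates

Consider a re-update at iteration $k$, with $k-1,k\in\mathcal S$, and write $x=x^{k-1}$. Both $\hat u^{k-2}$ and $u^{k-1}=T\hat u^{k-2}$ are quiet. By (11), the two midpoints in Lemma 3 are

$$u_\Phi+\frac{1-\sigma/2}{1-\sigma}\,x+O(\eta)\qquad\text{and}\qquad u_\Phi+(1-\sigma/2)\,x+O(\eta).$$

By convexity, $\mathbb B(u^{k-1},\frac32\varrho)\subset R_\Phi$. Lemma 3 also gives $Qx=0$.

Let $s$ be the projection of $x$ onto $\ker G$. By (6) and quietness, $\|x-s\|=O(\eta/L)$. The set

$$\mathcal T=\{t\in\mathbb R:\ \mathbb B(u_\Phi+ts,\varrho)\subset R_\Phi\}$$

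is therefore an interval containing $1$. Put $t_*=\inf(\mathcal T\cap[0,1])$.

Define the *model sequence*

$$x_0=\hat x_0=x,\qquad x_{j+1}=(1-\sigma)(\mathrm{Id}-G)\hat x_j,\qquad\hat x_{j+1}=x_{j+1}+\omega(x_{j+1}-x_j).$$

Let $t_j$ be given by (2), and let $\hat t_j=t_j+\omega(t_j-t_{j-1})$. Applying Lemma 2 on each nonzero eigenspace of $G$ gives

$$x_j=t_js+O(\eta/L),\qquad\hat x_j=\hat t_js+O(\eta/L),\qquad\mathcal E(\hat x_j)\le(1-\gamma)^j\mathcal E(x). \tag{13}$$

A model point whose coefficient $t_j$ or $\hat t_j$ belongs to $\mathcal T$ lies in $R_\Phi$. Its dual pair is then within $O(\eta)$ of $\theta_\Phi$, since $PAs=0$ and $Qs=0$.

**Step 1: each re-update is followed by progress.** Let $j^*$ be the first $j\ge1$ with $1-t_j\ge(1-t_*)/8$. For $1\le j<j^*$, induction gives $t_{j+1}<\hat t_j<t_j$, $t_{j+1}\le(1-\sigma)t_j$, and

$$1-t_{j+1}\le\sigma+(1+\omega)(1-t_j)\le4(1-t_j)<\tfrac12(1-t_*).$$

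So $j^*$ is finite. If $j^*\ge2$, all model points up to $u_\Phi+x_{j^*}$ lie in $R_\Phi$.

We claim that the algorithm follows the model up to $x_{j^*}$. The first step is the re-update itself. Suppose the algorithm has reached $x_j$ with $1\le j<j^*$. Since $d\le D_\Phi$ on $R_\Phi$, (6), (7) and (13) give

$$D_\Phi-c_{k-1+j}\ge(1-\gamma)^j(D_\Phi-c_{k-1})\ge(1-\gamma)^j\mathcal E(x)\ge D_\Phi-d(u_\Phi+\hat x_j).$$

So the dual test is passed. By (11), the step decreases $F$ by at least $\frac\mu2\sigma t_j^2\|s\|^2-O(\eta)>0$, so the primal test is passed too. This proves the claim.

Suppose the next re-update also belongs to $\mathcal S$, and mark its quantities with a prime. By (12),

$$\|s'\|\le t_{j^*}\|s\|+O(\Lambda\eta),\qquad1-t_{j^*}\ge\max\{\sigma,(1-t_*)/8\}. \tag{14}$$

**Step 2: $t_*'\|s'\|=t_*\|s\|$.** If $\mathbb B(u_\Phi,\varrho)\subset R_\Phi$, both sides vanish. Otherwise $0\notin\mathcal T$. In that case we show by induction that the algorithm follows the model until the next re-update, with $t_j$ positive and decreasing.

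Suppose $u_\Phi+\hat x_j$ is accepted. It is quiet, so Lemma 3, (11) and (13) give $(1-\sigma/2)\hat t_j\in\mathcal T$. The interval $\mathcal T$ contains $1$ but not $0$, and $\hat t_j\le1$. Hence $\hat t_j>0$ and $\hat t_j\in\mathcal T$.

The accepted point thus lies in $R_\Phi$, and the next iterate is $u_\Phi+x_{j+1}$ with $0<t_{j+1}<t_j$. It follows that $s'$ is a positive multiple of $s$, which proves the identity.

**Step 3: counting.** Let $H=(1-t_*)\|s\|\ge0$. Since $\sigma\|s\|=\Omega(\Lambda^{-2})$, Step 2 and (14) give

$$0\le H'\le H-\tfrac12\max\{\sigma\|s\|,\,H/8\}.$$

So whenever a further re-update follows in $\mathcal S$, we have $H'\le\frac{15}{16}H$ and $H=\Omega(\Lambda^{-2})$. As $H=O(1)$, the set $\mathcal S$ contains at most $C\log\Lambda$ re-updates.

Together with Section C.4, this proves (10). Summing (10) over $\Phi\in\mathcal V$ and adding (9) proves Theorem 2. ∎

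## Appendix D. Proof of Corollary 1

Keep the unshifted $Y$ as the dual domain. The perturbed dual objective is then

$$-\langle\beta,h+\xi\rangle-\frac{\|\beta\|^2}{2L}-\frac{\|A^\top\beta+z+\zeta\|^2}{2\mu}.$$

For distinct faces $\Phi$ and $\Psi$, the difference $q=D_\Phi-D_\Psi$ is a polynomial of degree at most two in $(\xi,\zeta)$. Its gradient is

$$-\Big(\beta_\Phi-\beta_\Psi,\ \ \mu^{-1}\big(A^\top(\beta_\Phi-\beta_\Psi)+z_\Phi-z_\Psi\big)\Big).$$

After exchanging the faces if necessary, choose $\theta^\circ=(\beta^\circ,z^\circ)\in\Phi\setminus\operatorname{aff}\Psi$. At the bounded point

$$\xi=-h-\beta^\circ/L,\qquad \zeta=-A^\top\beta^\circ-z^\circ,$$

we have $\theta_\Phi=\theta^\circ$. Thus $\|\nabla q\|=\Omega(1)$ there, and some coefficient of $q$ has absolute value $\Omega(1)$, uniformly in $L\ge\mu$. By rescaling and equivalence of norms, $(\mathbb E q^2)^{1/2}=\Omega(\varepsilon^4)$ under our perturbation.

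The Carbery–Wright inequality [3] states that, for a nonzero polynomial $q$ of degree at most two and the uniform distribution on a convex body,

$$\Pr\{|q|\le t\,(\mathbb Eq^2)^{1/2}\}\le C\sqrt t.$$

By a union bound over pairs of faces, all levels are $\varepsilon^7$-separated except with probability $O(\varepsilon^{3/2})\le\varepsilon$.

The perturbation changes neither $\nu$ nor the number of faces. Also $L=\ell/\delta\ge8\mu/\gamma$ for small $\delta$. Theorem 2 therefore gives accuracy $\varepsilon/2$ for the perturbed problem within the stated number of iterations.

The two objectives differ by $O(\varepsilon^2)$ on a bounded set containing the iterates and both minimizers. This proves the first assertion. The second follows from $0\le\max(0,1-t)-\phi_H(t)\le\delta/2$. ∎
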